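# Pruning and exact recovery by Gaussian posteriors in shallow tanh networks at vanishing noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian approximate posteriors are not invariant to reparameterizations, and Roy et al. (2024) argue that this defect grows with the network. We measure it for the best Gaussian, with free mean and full covariance. The setting is a tanh network with one hidden layer of $m$ units and $N>2I$ inputs in general position in $\mathbb R^I$, and the noise level $\sigma$ tends to zero with everything else fixed. For almost all labels that the network can fit, every Gaussian has KL divergence at least $(m-\frac{2N}{I+2})\log\frac1\sigma-O(1)$ from the posterior. The best Gaussian responds by pruning: it keeps at most $2+2/I$ times as many units as the smallest network that fits the labels.

Pruning also lets it learn. For almost every teacher with $k\le m$ units and $P$ parameters, and almost every set of $N>\max\{(1+2/I)P,\,2I\}$ inputs, the best Gaussian converges to the teacher. No method can do this with fewer than $P$ inputs. In contrast, once $m\ge N(N+1)$, recovery fails for every posterior whose density relative to the prior depends only on the training predictions, including the exact one. In this regime the smallest KL divergence of a Gaussian is $(m+k(I+1)-N)\log\frac1\sigma+O(1)$.

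## 1 Introduction

An overparametrized network has many weight vectors with the same training predictions. Roy et al. (2024) call these *reparameterizations* and trace the underfitting of the Laplace approximation to its failure to respect them. They replace the Gaussian by a diffusion adapted to their geometry, and conclude that Gaussian posteriors become less suitable as models grow.

Their analysis concerns one particular Gaussian. It leaves two questions open: *how close to the posterior can any Gaussian get, and is full invariance always desirable?*

As an illustration, consider a hidden unit $a\tanh(v\cdot x+b)$ that the network does not need. If the unit is in use, the other units must compensate when it moves, and its reparameterizations are curved. A Gaussian can follow them only for a short distance. If instead $a=0$, then $v$ and $b$ can move along straight lines of any length without changing a prediction. A Gaussian therefore gains entropy by switching the unit off, while an invariant posterior has no such incentive.

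**In this paper**, we show that no choice of correlations removes this effect. We work with tanh networks with one hidden layer, in the limit of small noise.

- We bound the free energy of every Gaussian below by the rank of a matrix that records the curvature of the reparameterizations (Theorem 4.2).
- For inputs in general position, we deduce that the best Gaussian keeps a number of units that does not depend on the width. For almost all labels, its KL divergence grows at least linearly with the width (Theorem 4.5).
- For generic teachers and inputs, the best Gaussian recovers the teacher from a number of inputs that does not depend on the width. With at least two teacher units, this number is optimal up to a factor $1+2/I$ and rounding (Theorem 5.1).
- Invariant posteriors need at least about $\sqrt m$ inputs for the same task (Theorem 5.2).

So invariance cannot be restored within the Gaussian family, and restoring it by other means can increase the required number of inputs by an arbitrarily large factor.

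## 2 Background: Gaussian variational posteriors

Write $\phi=\tanh$ and $\tilde x=(x,1)$ for $x\in\mathbb R^I$. The network is
$$
f(w,x)=\sum_{j=1}^m a_j\,\phi(u_j\cdot\tilde x),\qquad w=(a_j,u_j)_{j\le m}\in\mathbb R^D,\quad D=m(I+2).
$$
Each $u_j=(v_j,b_j)$ consists of a *slope* and a *bias*. Given inputs $x_1,\dots,x_N$, let $F(w)=(f(w,x_n))_{n\le N}$, with Jacobian $J(w)$. The inputs are in *general position* if any $I+1$ of the vectors $\tilde x_n$ are linearly independent.

We observe $y+\sigma\xi$, where $y\in\mathbb R^N$ holds the noise-free labels and $\xi$ is any fixed vector, such as a standard normal draw. An *interpolant* is a $w$ with $F(w)=y$. With the prior $p=\mathcal N(0,\alpha^{-1}\mathrm{Id})$, the posterior is
$$
\pi_\sigma(\mathrm dw)=Z_\sigma^{-1}\exp\Big(-\frac{\|F(w)-y-\sigma\xi\|^2}{2\sigma^2}\Big)\,p(\mathrm dw).
$$
Throughout, $0<\sigma\le1$. Constants $c,C>0$ and $O(1)$ terms may depend on the network, the data and $\alpha$, but not on $\sigma$.

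**The best Gaussian.** For a distribution $q$ we have $\mathrm{KL}(q\|\pi_\sigma)=\mathcal E_\sigma(q)+\log Z_\sigma$, where
$$
\mathcal E_\sigma(q)=\frac{\mathbb E_q\|F-y-\sigma\xi\|^2}{2\sigma^2}+\mathrm{KL}(q\|p)
$$
is the *free energy*. Let $\mathcal E^*_\sigma$ be its infimum over all Gaussians $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. A family of Gaussians $(q_\sigma)$ is *optimal* if $\mathcal E_\sigma(q_\sigma)\le\mathcal E_\sigma^*+O(1)$. Predictions always use the network itself, without linearization.

**Invariance.** We call $q$ *invariant* if $\mathrm dq/\mathrm dp$ depends on $w$ only through $F(w)$. This says that the density is constant on the sets of reparameterizations in Definition 4.1 of Roy et al. (2024). The exact posterior and all its tempered versions are invariant.

## 3 Gaussians on a single unit

Let $h(u)=(\phi(u\cdot\tilde x_n))_{n\le N}$. The *size* of unit $j$ is $s_j=|a_j|\,\|h(u_j)\|$. The unit is *dead* if $a_j=0$ or $u_j=0$, and *live* otherwise. When the $\tilde x_n$ span $\mathbb R^{I+1}$, we have $\|h(u)\|\ge c\min\{1,\|u\|\}$. The live units are then those of positive size, and
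$$
|a_j\phi(u_j\cdot\tilde x)|\le C\,\|\tilde x\|\,s_j\qquad\text{for all }x. \tag{1}
$$

**Two prices.** Each direction in which a Gaussian has standard deviation $\sigma^\beta$ adds $\beta\log\frac1\sigma$ to its free energy. A dead unit can be maintained by holding $a_j$ to precision $\sigma$, at the price $\log\frac1\sigma$. Along a curved direction, a step of length $t$ changes the predictions by about $t^2$, so precision $\sqrt\sigma$ is needed. This suggests the higher price $\frac{I+2}2\log\frac1\sigma$ for a live unit.

This count is only a heuristic for a lower bound, but it directly gives an upper bound. Put $n_k=\min\{N,\,k(I+2)\}$.

**Proposition 3.1.** *If a network with $k\le m$ units interpolates $y$, then*
$$
\mathcal E_\sigma^*\le\Big(m+\frac{kI+n_k}2\Big)\log\frac1\sigma+C .
$$
*If $N\ge k(I+2)$, a diagonal Gaussian satisfies this bound.*

## 4 Gaussians on a network

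A lower bound faces three difficulties. The covariance can correlate units so that their errors cancel. The mean can sit where the Jacobian loses rank. It can also move to infinity as $\sigma\to0$. We handle all three without assumptions on the neural tangent kernel.

### 4.1 The curvature rank

**Definition 4.1.** For $\lambda\in\mathbb R^N$ let
$$
B(w,\lambda)=\begin{pmatrix}H(w,\lambda)&J(w)^\top\\ J(w)&0\end{pmatrix},\qquad H(w,\lambda)=\sum_{n=1}^N\lambda_n\nabla_w^2f(w,x_n).
$$
The *curvature rank* at $w$ is $R(w)=\max_\lambda\operatorname{rank}B(w,\lambda)$.

The rank of $B$ counts each direction in the image of the Gauss–Newton matrix $J^\top J$ twice, and each curved direction in its kernel once.

We call a set or function of $w$ *tame* if, in the coordinates $a_j$ and $e^{u_{ji}}$, it is first-order definable from real constants, arithmetic, order and powers with fixed real exponents. For a fixed input $x$, the number $e^{2u_j\cdot\tilde x}$ is a product of such powers. Hence $F$, the sizes $s_j$ and the entries of $B$ are tame.

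**Theorem 4.2.** *Let $\mathcal S\subseteq\mathbb R^D$ be closed and tame, and let $r\ge1$ be an integer such that $R(w)\ge r$ at every interpolant in $\mathcal S$. For each $\rho\ge0$ there is a constant $C$ such that*
$$
\mathcal E_\sigma(q)\ge\frac r2\log\frac1\sigma+\frac\alpha4\,\mathbb E_q\|w\|^2-C
$$
*for all $\sigma$ and all $q=\mathcal N(\mu,\Sigma)$ whose ellipsoid $\{\mu+\Sigma^{1/2}\zeta:\|\zeta\|\le\rho\}$ meets $\mathcal S$.*

With $\mathcal S=\mathbb R^D$ this bounds every Gaussian. Smaller sets locate the optimal ones.

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose that $\mathcal E_\sigma^*\le\frac{r_0}2\log\frac1\sigma+C$ with $r_0<r$. Then $q_\sigma(\mathcal S)\to0$ as $\sigma\to0$ for every optimal family.*

Indeed, for each $\rho$ the ellipsoid of $q_\sigma$ eventually misses $\mathcal S$. The mass outside this ellipsoid depends only on $\rho$ and $D$, and tends to zero as $\rho\to\infty$.

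### 4.2 Counting live units

Let $J_{\rm live}$ consist of the columns of $J(w)$ that belong to live units.

**Lemma 4.4.** *Let the inputs be in general position, with $N>2I$. If $w$ has $\ell$ live units, then*
$$
R(w)\ge2m+\max\Big\{\ell I,\ \frac{2I}{I+2}\operatorname{rank}J_{\rm live}\Big\}.
$$

The lemma holds at every $w$, including weights with duplicated or cancelling units. This is needed because the best Gaussian is not centred at a generic point.

**Theorem 4.5.** *Let the inputs be in general position, with $N>2I$.*

*(a) For every $y$ in the range of $F$, outside a Lebesgue null set, there is a $C$ such that every Gaussian $q$ satisfies*
$$
\mathrm{KL}(q\|\pi_\sigma)\ge\frac{D-2N}{I+2}\,\log\frac1\sigma-C .
$$

*(b) Suppose that a network with $k\le m$ units interpolates $y$. For every optimal family and every $\eta>0$,*
$$
q_\sigma\big(\#\{j:s_j\ge\eta\}\le k+n_k/I\big)\to1\qquad\text{as }\sigma\to0 .
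$$

Part (a) quantifies the conclusion of Roy et al. (2024) for all Gaussians at once: the divergence is unbounded as soon as $D>2N$. In part (b), $k+n_k/I\le(2+2/I)k$, and $k$ may be taken to be the smallest width that fits the labels. By (1), the other units also disappear from predictions at new inputs.

## 5 Learning a teacher with and without invariance

Now let a *teacher* $f_*$, with $k\ge1$ units and weights $\theta_*\in\mathbb R^P$, $P=k(I+2)$, generate the labels $y_n=f_*(x_n)$.

**Without invariance.** Here our upper and lower bounds meet.

**Theorem 5.1.** *Let $N>\max\{(1+2/I)P,\ 2I\}$. For Lebesgue-almost every $(\theta_*,x_1,\dots,x_N)$ and every width $m\ge k$,*
$$
\mathcal E^*_\sigma=\big(m+k(I+1)\big)\log\frac1\sigma+O(1).
$$
*Moreover, every optimal family has the following properties as $\sigma\to0$.*

*(a) For each $\eta>0$, with $q_\sigma$-probability tending to one, $k$ of the units lie within $\eta$ of the $k$ teacher units, up to $(a,u)\mapsto(-a,-u)$, and all others have size below $\eta$.*

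*(b) For every bounded set $\mathcal X\subset\mathbb R^I$, we have $\mathbb E_{q_\sigma}\sup_{x\in\mathcal X}|f(w,x)-f_*(x)|^2\to0$.*

The condition $N>2I$ is automatic when $k\ge2$. By Proposition 3.1, the theorem also applies to the optimum over any class of Gaussians that contains the diagonal ones.

**The number of inputs is nearly minimal.** Suppose $N<P$. Near almost every teacher, the map from weights to labels has constant rank below $P$, so a continuum of nearby teachers give the same labels. They compute different functions by Lemma A.2. No method can therefore recover almost every teacher from fewer than $P$ inputs.

**With invariance.** Roy et al. (2024, Theorem 5.1) show that exploring reparameterizations gives positive variance at any test input whose prediction they can change. For wide networks, this variance is bounded below uniformly over invariant posteriors that fit the data.

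**Theorem 5.2.** *Let the inputs be distinct, let $m\ge N(N+1)$, and let $y$ be arbitrary.*

*(a) $\log Z_\sigma=-N\log\frac1\sigma+O(1)$.*

*(b) For each $x\notin\{x_1,\dots,x_N\}$ there is a $c>0$ such that $\operatorname{Var}_qf(w,x)\ge c$ for every invariant $q$ with $q(\|F-y\|\le1)\ge\frac12$.*

An invariant family that converges to the teacher on the training inputs thus fails to converge in mean square at every other input. Recovery requires $N(N+1)>m$, whereas the requirement in Theorem 5.1 does not involve $m$. The two theorems also give the exact divergence.

**Corollary 5.3.** *In the setting of Theorem 5.1, if $m\ge N(N+1)$, then*
$$
\inf_{q\ \mathrm{Gaussian}}\mathrm{KL}(q\|\pi_\sigma)=\big(m+k(I+1)-N\big)\log\frac1\sigma+O(1).
$$

## 6 Related work

Miani et al. (2025) continue the work of Roy et al. (2024) with a Gaussian on the kernel of the Gauss–Newton matrix, which preserves the training predictions of the linearized network. Kurle et al. (2022) study the gap that likelihood invariances cause in mean-field inference. David (2026) proves Wasserstein gaps for Gaussians transported along Fisher geodesics in specially constructed regression models. That family is different from ours.

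Pruning by variational inference is a known phenomenon (Trippe and Turner, 2018). It has been derived exactly for factorized posteriors in matrix factorization (Nakajima et al., 2013) and in linear networks (Zhang and Randrianarisoa, 2026). The limitations proved for nonlinear networks by Foong et al. (2020) and Coker et al. (2022) also rely on independence assumptions. Our results allow a nonlinear network and an arbitrary covariance. The idea that a large box of good weights favours pruned networks goes back to Hochreiter and Schmidhuber (1997).

The coefficient of $\log\frac1\sigma$ is a variational analogue of the learning coefficient in singular learning theory; see Bhattacharya et al. (2020) for mean-field versions. Watanabe (2001) bounded the learning coefficient above by switching off redundant units, and Proposition 3.1 uses the same construction. What we add is the matching lower bound for Gaussians on a finite training set, where other interpolants compete with the teacher. The scales $\sigma$ and $\sqrt\sigma$ are those of Knapp's example in harmonic analysis, and Gressman (2019) develops the relation between curvature and volumes of convex sets.

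Sontag (2002) uses dimension counting to identify analytic models from generic experiments, and Lemma D.1 is in that spirit. Buzaglo et al. (2024) show that random interpolants with quantized weights learn narrow teachers, with a sample bound that grows with the number of student units.

## 7 Conclusion

For shallow tanh networks at small noise, the conflict between Gaussians and reparameterizations costs $\log\frac1\sigma$ per redundant unit in the setting of Corollary 5.3. A full covariance improves on a diagonal one by only a bounded amount there. The same conflict drives the Gaussian to a small network, which lets it identify a teacher that the exact posterior cannot.

The results have limits. The width is fixed as $\sigma\to0$, and we neither quantify how small $\sigma$ must be nor give a rate of recovery. They concern global near-optima and provide no algorithm for finding one. Theorem 5.2 concerns exact invariance and does not cover the finite-time diffusion of Roy et al. (2024). For deeper networks we prove only a lower bound on the free energy (Appendix B.3). We also leave open whether $N=P+1$ suffices in Theorem 5.1.

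## References

- Bhattacharya, A., Pati, D., and Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.
- Buzaglo, G., et al. (2024). How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. *ICML*.
- Coker, B., Bruinsma, W., Burt, D., Pan, W., and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.
- David, R. P. (2026). When geometry is not enough: expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160.
- Foong, A., Burt, D., Li, Y., and Turner, R. (2020). On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.
- Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9.
- Gressman, P. (2019). On the Oberlin affine curvature condition. *Duke Mathematical Journal* 168.
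- Guillemin, V., and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.
- Hochreiter, S., and Schmidhuber, J. (1997). Flat minima. *Neural Computation* 9.
- Kurle, R., et al. (2022). On the detrimental effect of invariances in the likelihood for variational inference. *NeurIPS*.
- Miani, M., Roy, H., and Hauberg, S. (2025). Bayes without underfitting: fully correlated deep learning posteriors via alternating projections. *AISTATS*. arXiv:2410.16901.
- Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 68.
- Nakajima, S., Sugiyama, M., Babacan, S. D., and Tomioka, R. (2013). Global analytic solution of fully-observed variational Bayesian matrix factorization. *JMLR* 14.
- Roy, H., Miani, M., Ek, C. H., Hennig, P., Pförtner, M., Tatzel, L., and Hauberg, S. (2024). Reparameterization invariance in approximate Bayesian inference. *NeurIPS*. arXiv:2406.03334.
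- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.
- Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- Trippe, B., and Turner, R. (2018). Overpruning in variational Bayesian neural networks. arXiv:1801.06230.
- Watanabe, S. (2001). Algebraic geometrical methods for hierarchical learning machines. *Neural Networks* 14.
- Zhang, I., and Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.

## A Recap

**Notation.** The matrix $\tilde X$ has rows $\tilde x_n$, and $\mathbf 1\in\mathbb R^N$ is the vector of ones. For $q=\mathcal N(\mu,\Sigma)$,
$$
\mathrm{KL}(q\|p)=\frac\alpha2\,\mathbb E_q\|w\|^2-\frac12\log\det\Sigma-\frac D2(1+\log\alpha). \tag{2}
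$$
The observation noise is handled by
$$
\tfrac12\|F-y\|^2-\sigma^2\|\xi\|^2\le\|F-y-\sigma\xi\|^2\le2\|F-y\|^2+2\sigma^2\|\xi\|^2. \tag{3}
$$

**Cited results.** Besides Sard's theorem, we use the following.

- *Polynomial boundedness* (Miller, 1994). If $g:[1,\infty)\to\mathbb R$ is definable in the real field expanded by all power functions $t\mapsto t^\beta$ on $t>0$, $\beta\in\mathbb R$, then $|g(t)|\le t^M$ for some $M$ and all large $t$.
- *Parametric transversality* (Guillemin and Pollack, 1974, Chapter 2). Let $G(\theta,\omega)$ be a smooth map between Euclidean spaces. For almost every $\omega$, the partial derivative $\partial_\theta G$ is onto at every zero $(\theta,\omega)$ at which the full derivative of $G$ is onto.

The first of these controls means that move to infinity.

**Lemma A.1.** *Let $\Psi$ be continuous, tame and positive on a closed tame set $\mathcal S$. Then $\Psi(w)\ge e^{-C(1+\|w\|)}$ on $\mathcal S$.*

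*Proof.* For $t\ge1$, the set
$$
\mathcal S_t=\{w\in\mathcal S:\ |a_j|\le t,\ \ 1/t\le e^{u_{ji}}\le t\ \text{ for all }i,j\}
$$
is compact. Let $g(t)$ be the maximum of $1/\Psi$ on it, or zero if it is empty. Then $g$ is finite, nondecreasing and definable, so $g(t)\le Ct^M$ for all $t\ge1$. Each $w\in\mathcal S$ lies in $\mathcal S_t$ for $t=e^{\|w\|}$. ∎

The next lemma is due to Sussmann (1992) and Fukumizu (1996). We include a proof for convenience.

**Lemma A.2.** *Let $u_1,\dots,u_s$ have nonzero slopes, with $u_j\ne\pm u_l$ for $j\neq l$. Suppose that*
$$
c_0+\sum_j\big[c_j\,\phi(u_j\cdot\tilde x)+(d_j\cdot\tilde x)\,\phi'(u_j\cdot\tilde x)\big]=0\qquad\text{on }\mathbb R^I,
$$
*with $c_j\in\mathbb R$ and $d_j\in\mathbb R^{I+1}$. Then all coefficients vanish.*

*Proof.* The identity extends meromorphically to $\mathbb C^I$. Discard the terms with $(c_j,d_j)=0$. If any remain, choose $j$ with the longest slope and let $\Pi=\{u_j\cdot\tilde x=\mathrm i\pi/2\}$.

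If $\Pi$ were a polar hyperplane of another term $l$, then
$$
u_l\cdot\tilde x-\mathrm i\pi t/2=\kappa\,(u_j\cdot\tilde x-\mathrm i\pi/2)
$$
for an odd integer $t$ and some $\kappa\in\mathbb C$. The slopes show that $\kappa$ is real with $|\kappa|\le1$. The imaginary parts give $\kappa=t$, so $u_l=\pm u_j$, which is excluded.

Hence all other terms are holomorphic near a generic point of $\Pi$. The double pole of $\phi'$ forces $d_j\cdot\tilde x$ to be a multiple of $u_j\cdot\tilde x-\mathrm i\pi/2$. Since $d_j$ is real, $d_j=0$. The simple pole of $\phi$ then forces $c_j=0$, a contradiction. So no terms remain, and $c_0=0$. ∎

## B Proof of the free energy bounds

### B.1 Proof of Proposition 3.1

Let $\theta$ be the interpolant with $k$ units. Let $J_\theta$ be its Jacobian, of rank $n\le n_k$. Give the first $k$ units the weights $\theta+\delta$, where
$$
\delta\sim\mathcal N\big(0,\ (\sigma^{-2}J_\theta^\top J_\theta+\sigma^{-1}\mathrm{Id})^{-1}\big).
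$$
For $j>k$, independently draw $a_j\sim\mathcal N(0,\sigma^2)$ and draw $u_j$ from the prior. By Taylor's theorem,
$$
\|F-y\|\le\|J_\theta\delta\|+C\big(\|\delta\|^2+\|\delta\|^3\big)+\sqrt N\sum_{j>k}|a_j|.
$$
Each term has second moment $O(\sigma^2)$. Also $\mathbb E\|w\|^2=O(1)$, and
$$
-\tfrac12\log\det\Sigma=\Big(n+\frac{k(I+2)-n}2+m-k\Big)\log\frac1\sigma+O(1).
$$
The coefficient equals $m+(kI+n)/2$, so (2) and (3) give the bound. Taking $\delta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ instead gives a diagonal Gaussian with coefficient $m+k(I+1)$. This is the stated value when $n_k=k(I+2)$. ∎

### B.2 Proof of Theorem 4.2

Constants in this proof do not depend on $q$. Put
$$
L=1+(\mathbb E_q\|w\|^2)^{1/2},\qquad\varepsilon^2=\mathbb E_q\|F-y\|^2 .
$$
The main step is the volume bound
$$
\det\Sigma\le e^{CL}\varepsilon^r. \tag{4}
$$

**A residual or a minor is large.** Let $\Delta(w)$ be the largest absolute value of an $r\times r$ minor of $B(w,\lambda)$ over $\|\lambda\|\le1$, or zero if there are no such minors. The function $\Psi=\max\{\Delta,\|F-y\|\}$ is continuous and tame, and it is positive on $\mathcal S$ by hypothesis.

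Choose $w_0=\mu+\Sigma^{1/2}\zeta_0\in\mathcal S$ with $\|\zeta_0\|\le\rho$. Then $1+\|w_0\|\le(1+\rho)L$, so Lemma A.1 gives $\Psi(w_0)\ge e^{-C_1L}$. Fix a $\lambda$ attaining $\Delta(w_0)$.

**Averaging.** Let $t=e^{-C_2L}$ and $A=t\Sigma^{1/2}$, with $C_2\ge1$ to be chosen. Then $\|A\|\le e^{-(C_2-1)L}\le1$. Fix a smooth probability density $\chi$ supported in the unit ball, and write
$$
\bar G=\int G(w_0+Az)\,\chi(z)\,\mathrm dz
$$
for any function $G$ of the weights.

The derivatives of $F$ up to order three grow at most polynomially. Replacing values at $w_0$ by averages therefore changes $F$, and each minor of $B$, by at most $e^{CL}\|A\|$, with $C$ independent of $C_2$. For $C_2$ large enough, at least one of the following holds:

1. $\|\bar F-y\|\ge\frac12e^{-C_1L}$;
2. some $r\times r$ minor of $\bar B$ has absolute value at least $\frac12e^{-C_1L}$.

Under $q$, the variable $z=A^{-1}(w-w_0)$ has density $(2\pi)^{-D/2}t^De^{-\|\zeta_0+tz\|^2/2}$. This is at least $ct^D$ on the unit ball, so
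$$
\int_{\|z\|\le1}\|F(w_0+Az)-y\|\,\mathrm dz\le Ct^{-D}\varepsilon .
$$
Integrating by parts against $\chi$ zero, one and two times gives
$$
\|\bar F-y\|+\|\bar JA\|+\|A\bar HA\|\le Ct^{-D}\varepsilon. \tag{5}
$$

**The two cases.** In case 1, (5) gives $\varepsilon\ge e^{-CL}$. Since $\det\Sigma\le L^{2D}$, (4) follows.

In case 2, let $M=\operatorname{diag}(A,\mathrm{Id}_N)$. By (5), $\|M\bar BM\|\le Ct^{-D}\varepsilon$. The $r\times r$ minors of $\bar B$ are the entries of the exterior power
$$
\wedge^r\bar B=(\wedge^rM^{-1})\,\big(\wedge^r(M\bar BM)\big)\,(\wedge^rM^{-1}).
$$
All eigenvalues of $M^{-1}$ are at least one, so $\|\wedge^rM^{-1}\|\le1/\det A$. Hence
$$
\tfrac12e^{-C_1L}\le\frac{(Ct^{-D}\varepsilon)^r}{t^{2D}\det\Sigma},
$$
which again gives (4).

**From volume to free energy.** By (2), (3) and (4),
$$
\mathcal E_\sigma(q)\ge\frac r2\log\frac1\sigma+\Big[\frac{\varepsilon^2}{4\sigma^2}-\frac r2\log\frac\varepsilon\sigma\Big]+\frac\alpha2\,\mathbb E_q\|w\|^2-CL .
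$$
The bracket is bounded below, and $CL\le\frac\alpha4\mathbb E_q\|w\|^2+C'$. ∎

### B.3 Deeper networks

Consider a fully connected tanh network of any depth, with biases, a linear scalar output and $m$ units in its last hidden layer. Take $\lambda=(1,0,\dots,0)$. The principal minor of $H$ on the output weights and biases of these $m$ units is $\pm\prod_j\phi'(z_j)^2$, where $z_j$ are their preactivations at $x_1$.

Since $\phi'(z)\ge e^{-2|z|}$ and $|z_j|\le C\|w\|$, this minor has absolute value at least $e^{-C\|w\|}$ everywhere. This bound replaces Lemma A.1 in the proof above. It gives $\mathcal E_\sigma(q)\ge m\log\frac1\sigma-C$ for every Gaussian $q$.

## C Proof of Lemma 4.4 and Theorem 4.5

Assume general position and $N>2I$. The matrix $H(w,\lambda)$ is block diagonal over units. With $\psi(u)=\lambda\cdot h(u)$, the Hessian block and Jacobian columns of a unit $(a,u)$ are
$$
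H_{a,u}=\begin{pmatrix}0&\nabla\psi(u)^\top\\ \nabla\psi(u)&a\nabla^2\psi(u)\end{pmatrix},\qquad J_{a,u}=\big(h(u),\ a\,\mathrm Dh(u)\big).
$$
When $H_{1,u}$ is invertible, define $K(u)=J_{1,u}H_{1,u}^{-1}J_{1,u}^\top$. We first prove a sharper statement.

**Lemma C.1.** *Let $w$ have $\ell$ live units. There is a $\lambda$ for which all their Hessian blocks are invertible and*
$$
R(w)\ge2m+\ell I+\operatorname{rank}T,\qquad T=J_{\rm live}H_{\rm live}^{-1}J_{\rm live}^\top=\sum_{j\ \rm live}a_jK(u_j).
$$
*Moreover, $K(-u)=-K(u)$.*

*Proof.* For $a\ne0$ and $S=\operatorname{diag}(1,a\,\mathrm{Id})$, we have $J_{a,u}=J_{1,u}S$ and $aH_{a,u}=SH_{1,u}S$. So $H_{a,u}$ is invertible exactly when $H_{1,u}$ is, and then
$$
J_{a,u}H_{a,u}^{-1}J_{a,u}^\top=aK(u).
$$
The change $(a,u)\mapsto(-a,-u)$ negates $J_{a,u}$ and fixes $H_{a,u}$. Hence $K$ is odd.

*Live units.* If $u\neq0$, at most $I$ of the numbers $z_n=u\cdot\tilde x_n$ vanish. Choose $I+1$ indices with $z_n\ne0$, so that $\phi''(z_n)\neq0$. Put $\lambda_n=\phi''(z_n)$ on these indices and $\lambda_n=0$ elsewhere. The chosen $\tilde x_n$ form a basis. Summing over them,
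$$
\nabla^2\psi=\sum\phi''(z_n)^2\,\tilde x_n\tilde x_n^\top\succ0,\qquad\nabla\psi=\sum\phi''(z_n)\phi'(z_n)\,\tilde x_n\ne0 .
$$
Thus $H_{1,u}$ is invertible for this $\lambda$, and $\det H_{1,u}$ is a nonzero polynomial in $\lambda$.

*Dead units.* Keep only the coordinates $a$ and $b$. Since $a=0$ or $u=0$, their Hessian block is
$$
\begin{pmatrix}0&g\\ g&0\end{pmatrix},\qquad g=\sum_n\lambda_n\phi'(u\cdot\tilde x_n),
$$
and $g$ is a nonzero linear form in $\lambda$. One of the Jacobian columns $\partial_aF$ and $\partial_bF$ is zero.

Choose $\lambda$ at which none of these finitely many polynomials vanish. Take the principal submatrix of $B$ on all live coordinates, the two kept coordinates of each dead unit, and the last $N$ coordinates. Its Hessian part is invertible, of size $\ell(I+2)+2(m-\ell)=2m+\ell I$. A dead unit contributes
$$
-\big(\partial_aF\,\partial_bF^\top+\partial_bF\,\partial_aF^\top\big)/g=0
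$$
to the Schur complement, which therefore equals $-T$. ∎

**Proof of Lemma 4.4.** Put $d=2\operatorname{rank}J_{\rm live}-\ell(I+2)$. Sylvester's rank inequality gives $\operatorname{rank}T\ge\max\{0,d\}\ge\frac I{I+2}d$. Insert the lower bounds $0$ and $\frac I{I+2}d$ into Lemma C.1. ∎

**Proof of Theorem 4.5.** (a) By Sard's theorem, almost every $y$ is a regular value of the prediction map of width $\ell$ for all $0\le\ell\le m$. The live units of an interpolant interpolate on their own, so $\operatorname{rank}J_{\rm live}=N$ at every interpolant. Lemma 4.4 and Theorem 4.2 with $\mathcal S=\mathbb R^D$ give
$$
\mathcal E_\sigma(q)\ge\Big(m+\frac{NI}{I+2}\Big)\log\frac1\sigma-C .
$$
Since $F$ is a submersion at an interpolant, $p(\|F-y\|\le\sigma)\ge c\sigma^N$, and so $Z_\sigma\ge c\sigma^N$. Adding $\log Z_\sigma$ gives the coefficient $m-\frac{2N}{I+2}=\frac{D-2N}{I+2}$.

(b) Let $\mathcal S$ be the set of weights with more than $k+n_k/I$ units of size at least $\eta$. It is closed and tame. On it, Lemma 4.4 gives $R(w)>2m+kI+n_k=:r_0$. Apply Proposition 3.1 and Corollary 4.3 with $r=r_0+1$. ∎

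## D Proof of Theorem 5.1

Let $X=(x_1,\dots,x_N)$, and let $J_*\in\mathbb R^{N\times P}$ be the Jacobian of the teacher. Almost every $(\theta_*,X)$ has the following properties.

- The inputs are in general position.
- The teacher has nonzero output weights and slopes, and $u_j^*\ne\pm u_l^*$ for $j\ne l$.
- Any $P$ rows of $J_*$ are linearly independent, and $\mathbf 1\notin\operatorname{im}J_*$.

For the last property, fix a teacher with the second one. By Lemma A.2, the constant function and the $P$ derivatives of $f_*$ in its weights are linearly independent analytic functions of $x$. The relevant determinants are thus nonzero analytic functions of $X$, and Fubini's theorem applies.

### D.1 Interpolants that differ from the teacher

**Lemma D.1.** *For almost every $(\theta_*,X)$ and every $\ell$, the following holds. If a network with $\ell$ units interpolates $y$ and is not the function $f_*$, then either its Jacobian has rank $N$, or $\ell(I+2)\ge N+P$.*

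*Proof.* Let $\theta$ be the weights of the network and $g(x)=f(\theta,x)-f_*(x)$. The function $g$ is analytic and not identically zero, so it vanishes to finite order at each $x_n$. Choose multi-indices $\beta_n$ with
$$
\partial_x^{\beta_n}g(x_n)=0,\qquad\nabla_x\partial_x^{\beta_n}g(x_n)\ne0 .
$$
Let $S=\{n:\nabla_xg(x_n)=0\}$. The maps below are functions of $(\theta,\theta_*,X)$.

Suppose $|S|\le P$, and consider $G=(g(x_n))_{n\le N}$. For $n\notin S$, moving $x_n$ changes the $n$th component to first order and no other. Moving $\theta_*$ controls the components in $S$, because those rows of $J_*$ are independent. So the full derivative of $G$ is onto at our point.

Suppose $|S|>P$. Choose $S'\subset S$ with $|S'|=P$, and consider
$$
G'=\Big(\big(\partial_x^{\beta_n}g(x_n)\big)_{n\le N},\ \big(g(x_n)\big)_{n\in S'}\Big)\in\mathbb R^{N+P}.
$$
At our point, the derivative in $X$ is onto for the first group of components and zero for the second. The derivative in $\theta_*$ is onto for the second. So the full derivative of $G'$ is onto.

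There are countably many choices of $\ell$, $(\beta_n)$ and $S'$. Apply parametric transversality to all these maps, with $\omega=(\theta_*,X)$. Outside a single null set, $\partial_\theta G$ is onto in the first case and $\partial_\theta G'$ is onto in the second. The first says that the Jacobian has rank $N$. The second requires $\ell(I+2)\ge N+P$. ∎

### D.2 The teacher minimizes the curvature rank

Put $r_0=2m+kI+P=2\big(m+k(I+1)\big)$.

**Proposition D.2.** *For almost every $(\theta_*,X)$, every interpolant $w$ has $R(w)\ge r_0$. Equality is possible only if the live units of $w$ are exactly the teacher units, up to order and sign.*

*Proof.* Let $w$ have $\ell$ live units. The assumption on $N$ gives $\frac{NI}{I+2}>P$.

*Suppose $f(w,\cdot)\ne f_*$.* Apply Lemma D.1 to the live units. In its two cases, Lemma 4.4 gives respectively
$$
R(w)\ge2m+\frac{2NI}{I+2}>2m+2P>r_0
$$
and
$$
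R(w)\ge2m+\ell I\ge2m+kI+\frac{NI}{I+2}>r_0 .
$$

*Suppose $f(w,\cdot)=f_*$.* Group the live units of nonzero slope by the class $\{u,-u\}$. By Lemma A.2, the signed total of the output weights in each class equals the teacher's, which is zero for classes that the teacher does not use. In particular, every teacher class occurs.

Lemma A.2 also shows that the live units of zero slope sum to zero. Each of them is a nonzero constant, so there are either none or at least two.

Take $\lambda$ from Lemma C.1. Since $K$ is odd, the units of nonzero slope contribute
$$
T_*=\sum_{j\le k}a_j^*K(u_j^*)=J_*H_*^{-1}J_*^\top
$$
to $T$, where $H_*$ is the teacher's Hessian at $\lambda$. As $J_*$ has full column rank, $T_*$ has rank $P$ and image $\operatorname{im}J_*$.

If no live unit has zero slope, then $T=T_*$ and
$$
R(w)\ge2m+\ell I+P=r_0+(\ell-k)I .
$$
Here $\ell\ge k$, and $\ell=k$ forces the live units to be the teacher's.

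Otherwise $\ell\ge k+2$. The Jacobian columns of a unit of zero slope lie in $\operatorname{im}\tilde X$, and hence so does the image of $T-T_*$. The intersection $\operatorname{im}J_*\cap\operatorname{im}\tilde X$ does not contain $\mathbf 1$, so it has dimension at most $I$. Projecting out $\operatorname{im}\tilde X$ gives $\operatorname{rank}T\ge P-I$. Therefore
$$
R(w)\ge2m+(k+2)I+P-I>r_0 .\qquad∎
$$

### D.3 Completing the proof

Proposition 3.1 gives $\mathcal E_\sigma^*\le\frac{r_0}2\log\frac1\sigma+C$. Proposition D.2 and Theorem 4.2 with $\mathcal S=\mathbb R^D$ give the matching lower bound. They also show that $\mathbb E_{q_\sigma}\|w\|^2=O(1)$ for every optimal family.

Let $\mathcal T_\eta$ be the event in part (a), defined with strict inequalities and the maximum norm. It is open and tame. By Proposition D.2, every interpolant outside it has $R(w)\ge r_0+1$. Corollary 4.3, applied to the complement, proves (a).

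For (b), let $\eta\le1$. On $\mathcal T_\eta$, inequality (1) gives $\sup_{\mathcal X}|f(w,\cdot)-f_*|\le C\eta$. Everywhere, the supremum is at most $C(1+\|w\|)$. A Gaussian with bounded second moment has bounded fourth moment, so Cauchy–Schwarz gives
$$
\mathbb E_{q_\sigma}\sup_{\mathcal X}|f(w,\cdot)-f_*|^2\le C\eta^2+C\,q_\sigma(\mathcal T_\eta^c)^{1/2}.
$$
Let $\sigma\to0$ and then $\eta\to0$. ∎

## E Proof of Theorem 5.2

Expectations without a subscript are over the prior. Put $s=1/(N+1)$.

**Lemma E.1.** *For distinct inputs, $\sup_{\|\lambda\|=1}\mathbb E\,|\lambda\cdot h(u)|^{-s}<\infty$.*

*Proof.* Write $u=(v,b)$, $\tau=e^{2b}$ and $c_n=e^{-2v\cdot x_n}$. Then
$$
\lambda\cdot h(u)=\frac{Q(\tau)}{\prod_i(\tau+c_i)},\qquad Q(\tau)=\sum_n\lambda_n(\tau-c_n)\prod_{i\ne n}(\tau+c_i).
$$
Choose $n$ with $|\lambda_n|\ge N^{-1/2}$. We have
$$
|Q(-c_n)|=2|\lambda_n|\,c_n\prod_{i\ne n}|c_i-c_n|\ge c\,e^{-C\|v\|}\prod_{i\ne n}|v\cdot(x_i-x_n)|,
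$$
which is almost surely positive. Let $\zeta_l$ be the complex roots of $Q$. There are at most $N$ of them, and they do not depend on $b$. Factoring $Q$ gives
$$
\frac{|Q(-c_n)|}{|Q(\tau)|}\le\prod_l\Big(1+\frac{\tau+c_n}{|\tau-\zeta_l|}\Big).
$$
Combining these estimates,
$$
|\lambda\cdot h(u)|^{-1}\le\frac{Ce^{C\|v\|}}{\prod_{i\ne n}|v\cdot(x_i-x_n)|}\,(1+\tau)^{2N}\prod_l\big(1+|\tau-\zeta_l|^{-1}\big).
$$

Raise this to the power $s$. For at most $N$ nonnegative numbers $t_l$, we have $\prod_l t_l^s\le1+\sum_lt_l^{sN}$, and $sN<1$. The log-normal density of $\tau$ times $(1+\tau)^2$ is bounded and integrable. The expectation over $b$ of the factors involving $\tau$ is therefore bounded uniformly in the roots. The remaining expectation over $v$ is finite by the same inequality. ∎

Let $U=(u_1,\dots,u_m)$, and let $\Phi\in\mathbb R^{N\times m}$ have columns $h(u_j)$, so that $F=\Phi a$. Since $m\ge N(N+1)$, we can select $N+1$ disjoint square blocks $\Phi_1,\dots,\Phi_{N+1}$.

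The absolute determinant of a block is the product of the distances from each column to the span of the earlier ones. Each distance is at least $|\lambda\cdot h(u_j)|$ for a unit vector $\lambda$ determined by the earlier columns. Applying Lemma E.1 to one column at a time gives $\mathbb E|\det\Phi_i|^{-s}<\infty$.

By Cauchy–Binet, $\det(\Phi\Phi^\top)^{1/2}\ge\max_i|\det\Phi_i|\ge\prod_i|\det\Phi_i|^s$. The blocks are independent, so
$$
\mathbb E\det(\Phi\Phi^\top)^{-1/2}<\infty. \tag{6}
$$

**Part (a).** Given $U$, the vector $F$ has a Gaussian density $\nu_U\le C\det(\Phi\Phi^\top)^{-1/2}$. By (6) and dominated convergence, its marginal density $\nu=\mathbb E\,\nu_U$ is bounded, continuous and positive. Hence $Z_\sigma/(2\pi\sigma^2)^{N/2}\to\nu(y)\in(0,\infty)$ as $\sigma\to0$.

**Part (b).** Under the prior, the conditional variance of $f(w,x)$ given $(U,F)$ is
$$
V(U)=\alpha^{-1}\operatorname{dist}^2\big((\phi(u_j\cdot\tilde x))_{j\le m},\ \text{row space of }\Phi\big).
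$$
Apply Lemma E.1 to the $N+1$ distinct inputs $x_1,\dots,x_N,x$. It shows that a column of the enlarged feature matrix lies in any given hyperplane with probability zero. Since $m\ge N+1$, this matrix almost surely has rank $N+1$, and so $V(U)>0$ almost surely.

By (6), the function
$$
W(y')=\frac{\mathbb E\big[\min\{V(U),1\}\,\nu_U(y')\big]}{\nu(y')}
$$
is continuous and positive. An invariant $q$ has the same conditional law of $w$ given $F$ as the prior. The law of total variance therefore gives
$$
\operatorname{Var}_qf(w,x)\ \ge\ \mathbb E_qV(U)\ \ge\ \mathbb E_qW(F)\ \ge\ \tfrac12\min_{\|y'-y\|\le1}W(y')\ >\ 0 .\qquad∎
$$
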